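# A Sharp Threshold for the Distribution-Dependent Sample Complexity of Large Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato, Srebro and Tishby showed that, for independent sub-Gaussian features, the margin-adapted dimension $k_\gamma$ determines the sample complexity of margin-error minimization up to constant and logarithmic factors. We find the exact leading term at the point where learning begins. It is an explicit function $N_\gamma$ of the covariance spectrum, an anisotropic form of Gardner's capacity. For independent features with bounded kurtosis, any spectrum and any conditional distribution of the label, $(1-o(1))N_\gamma$ examples are necessary to guarantee a fixed advantage over random guessing. This gives the optimal constant, which is $1$, in the $\Omega(k_\gamma)$ lower bound. If the optimal margin error is small, then $(1+o(1))N_\gamma$ examples guarantee some advantage, provided that the features are Gaussian or the spectrum satisfies an explicit inequality. Without this proviso a factor of two is lost, and we show that the covariance cannot resolve it. For every fixed excess error we also obtain an upper bound with explicit constants and no logarithms.

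## 1 Introduction

A margin-error minimization (MEM) algorithm returns a linear classifier in the unit ball that minimizes the number of training examples with margin at most $\gamma$. Let $m(\epsilon,\gamma,D,\delta)$ be the sample size from which every such algorithm has error at most $\ell^*_\gamma(D)+\epsilon$ with confidence $1-\delta$, where $\ell^*_\gamma(D)$ is the optimal margin error. The main theorem of Sabato, Srebro and Tishby (2013) states that

$$\beta k_\gamma-C\;\le\; m(\epsilon,\gamma,D,1/4)\;\le\;\tilde O(k_\gamma/\epsilon^2) \tag{1}$$

for sub-Gaussian product distributions, arbitrary labels, and $\epsilon<\frac12-\ell^*_\gamma(D)$. The constants $\beta$ and $C$ depend on the sub-Gaussian moment.

At a fixed error level, (1) leaves a gap that grows with $k_\gamma$. Its proof cannot give the correct constant either. The lower bound is half the size of a shattered sample, so it never exceeds $d/2$ in $\mathbb R^d$, whereas we will see that the answer for small margins is $2d$.

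Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the covariance matrix, and let $G$ be standard normal. The quantity that governs our results is the *margin capacity*

$$N_\gamma=\max_{\|w\|=1}\ \frac{\big(\sum_j\sqrt{\lambda_j}\,w_j\big)^2}{\mathbb E\Big(\gamma+G\sqrt{\sum_j\lambda_jw_j^2}\Big)_+^2}. \tag{2}$$

It satisfies $k_\gamma-1\le N_\gamma\le3k_\gamma$. Suppose that the features are independent with bounded kurtosis, that $\epsilon$ and $\delta$ are fixed, and that $\ell^*_\gamma+\epsilon$ stays below a constant smaller than $\frac12$. We prove that, uniformly over all spectra and all labelings, as $k_\gamma\to\infty$,

$$(1-o(1))\,N_\gamma\;\le\; m(\epsilon,\gamma,D,\delta)\;\le\;(1+o(1))\sum_j\frac{\lambda_j}{\epsilon\gamma^2+2\epsilon^3\lambda_j}. \tag{3}$$

Our main result is that the left side is an exact threshold:

$$\frac{m(\epsilon,\gamma,D,\delta)}{N_\gamma}\longrightarrow1\qquad\text{as }k_\gamma\to\infty\text{ and then }\ell^*_\gamma+\epsilon\uparrow\tfrac12. \tag{4}$$

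We prove (4) for Gaussian features with any spectrum when $\ell^*_\gamma\to0$. We also prove it for every product distribution with bounded kurtosis that satisfies

$$L_\gamma:=\sum_j\frac{2\lambda_j}{\gamma^2+5\lambda_j}\le N_\gamma, \tag{5}$$

when either $\ell^*_\gamma\to0$ or $\ell^*_{2\gamma}$ is below a fixed positive constant. The label noise may be adversarial. Condition (5) holds, for example, if all $\lambda_j\ge\gamma^2/3$. Without (5), the threshold for $\ell^*_\gamma\to0$ lies between $N_\gamma$ and $2N_\gamma$, and both ends are attained with the same covariance matrix.

The proofs rest on three tools:

- A comparison with Gaussian data that requires no model for the labels.
- A reweighting argument that reduces a statement about all classifiers to a statement about delocalized perturbations of a low-dimensional family.
- A construction of classifiers that fit the whole sample with margin $\gamma$, up to the capacity, and have almost no predictive power.

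### 1.1 Paper Structure

Section 2 reviews earlier work, and Sections 3 and 4 give notation and technical tools. Section 5 studies the margin capacity. Sections 6 and 7 prove the upper and lower bounds, and Section 7.3 combines them into (4). Section 8 shows that the factor of two is unavoidable, and Section 9 gives applications. Appendix A contains the deferred proofs.

## 2 Related Work

Distribution-free margin bounds, such as those of Bartlett and Mendelson (2002), have been made tight by Larsen and Schalburg (2025). Their tightness concerns the hardest distribution in a class. For a given distribution with unrestricted labels, the closest result we know of is (1).

The capacity of linear classifiers on random labels is classical. Cover (1965) found the value $2d$ at margin zero and related it to the onset of generalization. Gardner (1988) derived the value $d/\mathbb E(\gamma+G)_+^2$ for isotropic data, and Shcherbina and Tirozzi (2003) and Stojnic (2013) proved it. Montanari, Ruan, Sohn and Yan (2019) computed the maximum margin for anisotropic Gaussian data, so we claim no novelty for (2) as a separability threshold. Montanari, Ruan, Saeed and Sohn (2023) extended that computation to independent sub-Gaussian features, assuming a bounded condition number, dimension proportional to the sample size, and single-index labels. These last two works analyze one particular classifier, while the sample complexity of MEM is determined by the worst minimizer.

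The worst consistent classifier was studied by Engel and Van den Broeck (1993), using the non-rigorous replica method, for a perceptron trained by a teacher perceptron. Rigorous uniform bounds with sharp constants were obtained by Zhou, Koehler, Sur, Sutherland and Srebro (2022) through Moreau envelopes, and by Montanari and Zhou (2022) through transportation distances. Both assume Gaussian features and labels that depend on a few linear projections. Our use of Gordon's inequality in Section 6 follows theirs, and most of our work there goes into removing these two assumptions.

Several other ideas are borrowed. The sequential coupling is due to Marton (1996). Applying Lindeberg's method to a softened minimum is standard (Chatterjee, 2005; see also Montanari and Saeed, 2022). Treating low-variance features as a multiple of the identity in the Gram matrix follows Bartlett, Long, Lugosi and Tsigler (2020), and separating the largest weights follows Servedio (2007). Our reweighting is in the spirit of the measure decompositions of Eldan (2020). We pass from approximate to exact separation by excluding sparse dual certificates, an idea used by Montanari, Ruan, Saeed and Sohn (2023), here with the small-ball method of Mendelson (2015).

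## 3 Problem Setting and Definitions

Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with marginal $D_X$, and let $\mathbb B^d$ be the Euclidean unit ball. For $\gamma\ge0$ put

$$\ell_\gamma(w,D)=\mathbb P[Y\langle w,X\rangle\le\gamma],\qquad \ell^*_\gamma=\inf_{w\in\mathbb B^d}\ell_\gamma(w,D).$$

The empirical version on a sample $S$ is $\ell_\gamma(w,S)$. For $\gamma>0$, a MEM algorithm returns a minimizer of $\ell_\gamma(\cdot,S)$ over $\mathbb B^d$.

**Definition 1** (Sabato et al., 2013). The *sample complexity* $m(\epsilon,\gamma,D,\delta)$ is the least $m_0$ such that, for all $m\ge m_0$, every MEM algorithm given $S\sim D^m$ returns a $w$ with $\ell_0(w,D)\le\ell^*_\gamma+\epsilon$ with probability at least $1-\delta$.

**Definition 2.** We write $D_X\in\mathcal P_\rho$ if, in some orthonormal basis, $X_j=\sqrt{\lambda_j}\,\xi_j$ for independent $\xi_j$ with $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=1$ and $\mathbb E\xi_j^4\le\rho$.

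The sub-Gaussian product distributions with a given relative moment belong to one such family. We work in this basis, discard null coordinates, and assume $\lambda_1\ge\dots\ge\lambda_d>0$. The margin-adapted dimension is $k_\gamma=\min\{k:\sum_{j>k}\lambda_j\le\gamma^2k\}$.

A change of coordinates lets us treat all spectra together. Put

$$\theta_j=\frac{\lambda_j}{\lambda_j+\gamma^2},\qquad \Theta=\operatorname{diag}(\theta_j),\qquad n=\sum_j\theta_j,\qquad Z=Y\Theta^{1/2}\xi.$$

Represent a classifier $w$ by the vector $v$ with $v_j=\sqrt{\lambda_j+\gamma^2}\,w_j$, so that $\langle v,Z\rangle=Y\langle w,X\rangle$. Define

$$a(v)=\|(I-\Theta)^{1/2}v\|,\qquad s(v)=\|\Theta^{1/2}v\|,\qquad W(v)=\sum_j\sqrt{\theta_j}\,v_j.$$

Then $a(v)=\gamma\|w\|$, $s(v)^2=\sum_j\lambda_jw_j^2$ and $W(v)=\sum_j\sqrt{\lambda_j}w_j$. Moreover, $a(v)^2+s(v)^2=\|v\|^2$ and $W(v)^2\le n\|v\|^2$. The classifier $w/\|w\|$ has margin greater than $\gamma$ on an example exactly when $\langle v,Z\rangle>a(v)$.

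The matrix $\mathbf Z$ has the sample points $Z_1,\dots,Z_m$ as its rows. For a set $T$ of coordinates, $v_T$ and $\mathbf Z_T$ are obtained by setting the other coordinates or columns to zero, and $\mathbb R^T$ is the space of vectors supported on $T$.

Asymptotic notation refers to an arbitrary sequence of pairs $(D,\gamma)$ with $\rho$ fixed and $n\to\infty$. By Proposition 8, this is the same as $k_\gamma\to\infty$. A statement proved for all such sequences holds uniformly over $\mathcal P_\rho$. The symbol $\zeta_n$ denotes a deterministic sequence tending to zero, which may be enlarged during a proof. "With high probability" means with probability $1-o(1)$, and $\Rightarrow$ denotes convergence in law on the compact space $[-\infty,\infty]$. The variable $G$ is standard normal and independent of everything else, with distribution function $\Phi$ and density $\phi$. Data-dependent vectors are selected measurably.

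## 4 Preliminaries

Expanding the fourth power and applying Hölder's inequality gives

$$\mathbb E\langle c,\xi\rangle^4\le(\rho+3)\|c\|^4,\qquad \mathbb E|\langle c,\xi\rangle|\ge\|c\|/\sqrt{\rho+3}. \tag{6}$$

Let $\mathcal L(V,r)$ be the largest probability that $V$ gives to a closed interval of length $r$. For independent $V_j$ and $0<r_j\le r$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that

$$\mathcal L\Big(\sum_jV_j,r\Big)\le Cr\Big(\sum_jr_j^2\big(1-\mathcal L(V_j,r_j)\big)\Big)^{-1/2}.$$

The Paley–Zygmund inequality, applied to the squared difference of two copies of $\xi_j$, gives $\mathcal L(\xi_j,1)^2\le1-1/(2\rho+6)$. Taking $r_j=\min(r,|c_j|)$, we obtain

$$\mathbb P\big[|\langle c,\xi\rangle|\le r/2\big]\le C_\rho\Big(\sum_j\min(1,c_j^2/r^2)\Big)^{-1/2}. \tag{7}$$

Let $\mathbf G\in\mathbb R^{m\times d}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^d$ have independent standard normal entries, independent of the sample. We use the Gaussian min-max theorem (Gordon, 1985; Thrampoulidis, Oymak and Hassibi, 2015). For compact sets $\mathcal I$ and $\mathcal J\subset\mathbb R^m$, and continuous maps $i\mapsto x_i$ and $f$, put

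$$P=\min_{i\in\mathcal I}\max_{\mu\in\mathcal J}\big[\langle\mu,\mathbf Gx_i\rangle+f(i,\mu)\big],$$

$$P'=\min_{i\in\mathcal I}\max_{\mu\in\mathcal J}\big[\|x_i\|\langle g,\mu\rangle-\|\mu\|\langle g',x_i\rangle+f(i,\mu)\big].$$

Then $\mathbb P[P<c]\le2\mathbb P[P'\le c]$. If $x_i=i$, both sets are convex and $f$ is convex-concave, then also $\mathbb P[P>c]\le2\mathbb P[P'\ge c]$.

We need two consequences. For compact $L\subset\mathbb R^d$ and closed $A\subset\mathbb R^m$,

$$\mathbb P[\mathbf GL\cap A\ne\emptyset]\le2\,\mathbb P\big[\exists x\in L:\ \operatorname{dist}(\|x\|g,A)\le\langle g',x\rangle+1\big]. \tag{8}$$

This follows by taking $i=(x,z)\in L\times A$, $f=-\langle\mu,z\rangle$ and $\mathcal J$ the unit sphere, and exhausting $A$ by compact sets. If $L$ is also convex, $z\in\mathbb R^m$ and $R\ge0$, then

$$\mathbb P\Big[\min_{x\in L}\|(z-\mathbf Gx)_+\|>R\Big]\le2\,\mathbb P\Big[\min_{x\in L}\big(\|(z-\|x\|g)_+\|-\langle g',x\rangle\big)\ge R\Big]. \tag{9}$$

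Here we take $\mathcal J=\{\mu\le0:\|\mu\|\le1\}$ and let $c\downarrow R$.

Fix $\tau=n^{-0.01}$ and $\nu=n^{0.999}$. Given a deterministic set $J$ of exceptional coordinates, split the others into a *head* and a *tail*:

$$H=\{j\notin J:\theta_j>\tau\},\qquad T=\{j\notin J:\theta_j\le\tau\},\qquad n_T=\sum_{j\in T}\theta_j.$$

Note that $|H|\le n^{1.01}$. The next two lemmas, proved in Appendices A.1 and A.2, describe the two parts.

**Lemma 3.** If $m\asymp n$, then $\|\mathbf Z_T\mathbf Z_T^\top-n_TI\|\le\nu$ with probability $1-O(n^{-0.007})$. The largest squared norm of a column of $\mathbf Z_T$ is $O_{\mathbb P}(n^{0.99})$.

The head behaves like Gaussian noise independent of the labels, once a few directions are excluded. We measure discrepancies by

$$\operatorname{dev}(z)=\frac1m\sum_i\varphi(z_i),\qquad\varphi(t)=\frac{t^2}{1+t^2}.$$

The function $\varphi$ is bounded and $1$-Lipschitz, has three bounded derivatives, and is strictly increasing on $[0,\infty)$.

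**Lemma 4** (Comparison for arbitrary labels). Let $m\asymp n$, and let $J$ and $u\in\mathbb B^d$ be deterministic. There is a positive semidefinite matrix $B$ with $\operatorname{tr}B=O(n^{0.8})$ such that the set

$$K=\{v\in\mathbb R^H:\ \|v\|\le2,\ \ \|v\|_\infty\le n^{-0.4},\ \ v^\top Bv\le n^{-0.05}\}$$

has the following properties.

(a) If $x\in\mathbb R^J$ and $v\in K$ satisfy $\langle x+u,Z\rangle\Rightarrow U$ and $s(v)\to\sigma$, then $\langle x+u+v,Z\rangle\Rightarrow U+\sigma G$.

(b) For nonempty deterministic sets $\mathcal X\subset\mathbb R^J$, $K'\subset K$ and $A\subset\mathbb R^m$, put

$$\Gamma(\mathbf F)=\inf_{x\in\mathcal X,\ v\in K',\ z\in A}\operatorname{dev}\big(\mathbf Z(x+u)+\mathbf Fv-z\big).$$

Then $\mathbb E\,\Gamma(\mathbf Z)-\mathbb E\,\Gamma(\mathbf G\Theta^{1/2})\to0$.

## 5 The Margin Capacity

For $\alpha,\sigma\ge0$ let $h(\alpha,\sigma)=\mathbb E(\alpha+\sigma G)_+^2$. This function is nondecreasing in both arguments. Since $\mathbb E(\alpha+\sigma G)_-^2\le\sigma^2/2$,

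$$\alpha^2+\sigma^2/2\le h(\alpha,\sigma)\le\alpha^2+\sigma^2. \tag{10}$$

In the new coordinates, (2) reads as follows.

**Definition 5.** The *margin capacity* is $N_\gamma=\max_{v\ne0}W(v)^2/h(a(v),s(v))$.

The upper bound needs a version that depends on a test error $p$ and a training margin error $q$. For a random variable $M\in[-\infty,\infty]$ with quantile function $Q_M$, put

$$\operatorname{cost}_q(\alpha,M)=\int_q^1(\alpha-Q_M(t))_+^2\,dt.$$

This is the mean squared displacement needed to raise all but a fraction $q$ of the law of $M$ to the level $\alpha$.

**Definition 6.** For $0\le q<p\le\frac12$, let $\psi_{p,q}(\alpha,\sigma)$ be the infimum of $\operatorname{cost}_q(\alpha,U+\sigma G)$ over random variables $U\in[-\infty,\infty]$ with $\mathbb P[U+\sigma G\le0]\ge p$. Put

$$N_\gamma(p,q)=\sup\Big\{\frac{W(v)^2}{\psi_{p,q}(\alpha,\sigma)}:\ v\ne0,\ \alpha\ge a(v),\ \sigma\ge s(v)\Big\}.$$

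The following lemma is proved in Appendix A.3. Its last part is what makes our upper and lower bounds meet.

**Lemma 7.** Let $\epsilon=p-q$.

(a) $\epsilon\alpha^2+2\epsilon^3\sigma^2\le\psi_{p,q}(\alpha,\sigma)\le h(\alpha,\sigma)$.

(b) $\psi_{p,q}$ is upper semicontinuous on $[0,\infty)^2$.

(c) If $\alpha\le2\sigma$, then $\psi_{1/2,0}(\alpha,\sigma)=h(\alpha,\sigma)$. If $\alpha\ge2\sigma$, then $\psi_{1/2,0}(\alpha,\sigma)\ge(\alpha^2+5\sigma^2)/2$.

**Proposition 8.** We have $k_\gamma-1\le n\le N_\gamma\le\min(2n,3k_\gamma)$. With $\epsilon=p-q$,

$$N_\gamma\le N_\gamma(p,q)\le\sum_j\frac{\lambda_j}{\epsilon\gamma^2+2\epsilon^3\lambda_j},\qquad N_\gamma(\tfrac12,0)\le\max(N_\gamma,L_\gamma)\le2N_\gamma.$$

*Proof.* By the Cauchy–Schwarz inequality and its equality case, for $c_1,c_2>0$,

$$\max_{v\ne0}\frac{W(v)^2}{c_1a(v)^2+c_2s(v)^2}=\sum_j\frac{\lambda_j}{c_1\gamma^2+c_2\lambda_j}.$$

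With Lemma 7 this gives the bounds on $N_\gamma(p,q)$. With (10) it gives

$$n\le N_\gamma\le\sum_j\frac{\lambda_j}{\gamma^2+\lambda_j/2}\le2n. \tag{11}$$

In particular $L_\gamma\le2n\le2N_\gamma$. Let $k=k_\gamma$. The first $k$ terms of the sum in (11) contribute at most $2k$, and the others at most $k$. Finally, minimality of $k$ gives $\sum_{j\ge k}\lambda_j>\gamma^2(k-1)$, so

$$n\ge\frac{(k-1)\lambda_k+\sum_{j\ge k}\lambda_j}{\lambda_k+\gamma^2}\ge k-1.\qquad\blacksquare$$

## 6 A Distribution-Dependent Upper Bound

We first show that a classifier can do much better on the sample than on the distribution only if its margins have a particular limiting form. The proof allows classifiers whose weights have very different scales, which matters when the features are discrete.

**Proposition 9.** Let $m\asymp n$ and $0\le q<p\le\frac12$. Suppose that with probability at least $1/(2\ln n)$ there is a $y\ne0$ with

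$$\#\{i:\langle y,Z_i\rangle\le a(y)\}\le(q+\zeta_n)m,\qquad\mathbb P_Z[\langle y,Z\rangle\le0]\ge p-\zeta_n. \tag{12}$$

Then, along a subsequence, there are constants $\alpha,\sigma\ge0$, not both zero, a variable $M=U+\sigma G$ with $\mathbb P[M\le0]\ge p$, and deterministic vectors $y_n,b_n$ such that

$$a(y_n)\to\alpha,\qquad\langle y_n,Z\rangle\Rightarrow M,\qquad a(b_n)\le\alpha+o(1),\qquad s(b_n)\le\sigma+o(1),$$

and

$$\operatorname{cost}_q(\alpha,M)\le\liminf W(b_n)^2/m<\infty. \tag{13}$$

*Proof.* **Step 1: fixing the scale.** Select $y$ satisfying (12) whenever one exists. Among the coordinates with $\theta_j>\tau$, let $J$ consist of the $\lceil\ln n\rceil$ with the largest values of $\sqrt{\theta_j}|y_j|$, or of all of them if there are fewer. The tail $T$ does not depend on this choice. Write $y=x+y'$ with $x=y_J$. Condition (12) is invariant under positive scaling, so we may assume

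$$a(y)^2+s(y')^2=1.$$

In particular $\|y'\|\le1$. There are $e^{O(\ln^2n)}$ possible sets $J$. Hence there is an event $\mathcal E$ of probability $e^{-o(n)}$ on which (12) holds, $J$ equals a fixed set, and the Gram matrix bound of Lemma 3 holds.

**Step 2: reweighting.** Put $\kappa=n^{0.9}$, and let $u\in\mathbb R^{J^c}$ maximize

$$F(u)=\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\kappa\|y'-u\|^2/2}\big].$$

Projection onto the unit ball does not decrease $F$, so there is a maximizer with $\|u\|\le1$. Let $v=y'-u$, and let $\mathbb Q$ be the probability measure with density $\mathbf 1_{\mathcal E}e^{-\kappa\|v\|^2/2}/F(u)$. Since $F(u)\ge F(0)\ge e^{-\kappa/2}\mathbb P[\mathcal E]$, we have $\mathbb Q\le e^{o(n)}\mathbb P$. The inequality $F(u+c/\kappa)\le F(u)$ says that

$$\mathbb E_{\mathbb Q}\,e^{\langle c,v\rangle}\le e^{\|c\|^2/(2\kappa)}\qquad\text{for all }c.$$

Consequently $\mathbb E_{\mathbb Q}vv^\top\preceq I/\kappa$ and $\mathbb Q[|v_j|>n^{-0.4}]\le2e^{-n^{0.1}/2}$.

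Take $B$ and $K$ from Lemma 4 for these $J$ and $u$. Then $\mathbb E_{\mathbb Q}v_H^\top Bv_H=O(n^{-0.1})$. With $\mathbb Q$-probability $1-o(1)$ we therefore have $v_H\in K$ and $|\langle(I-\Theta)u,v\rangle|\le n^{-0.4}$. The last inequality gives

$$a(y)^2\ge a(u+v)^2\ge a(v_H)^2+\|v_T\|^2-o(1).$$

Partition the range of $(a(y),a(v_H),s(v_H),\|v_T\|)$ into $O(n^4)$ cells of side $1/n$, choose the most likely cell, and pass to a subsequence. We obtain an event $\mathcal E'\subset\mathcal E$ with $\mathbb P[\mathcal E']=e^{-o(n)}$, on which $v_H\in K$ and these four numbers are within $\zeta_n$ of constants $\alpha,\alpha_H,\sigma,\alpha_T$. The constants satisfy $\alpha_H^2+\alpha_T^2\le\alpha^2$.

**Step 3: passing to Gaussian data.** Let $\mathcal X$ be the set of values taken by $x$ on $\mathcal E'$. Put

$$K'=\{v\in K:\ a(v)\le\alpha_H+\zeta_n,\ |s(v)-\sigma|\le\zeta_n\},$$

$$A_0=\big\{z:\ \#\{i:z_i<\alpha-\zeta_n\}\le(q+\zeta_n)m\big\}.$$

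Let $R=(\alpha_T+\zeta_n)\sqrt{n_T+\nu}$ and $A=A_0+R\,\mathbb B^m$. On $\mathcal E'$ we have $\mathbf Zy\in A_0$ and $\|\mathbf Zv_T\|\le R$, so $\Gamma(\mathbf Z)=0$.

Changing one example changes $\Gamma(\mathbf Z)$ by at most $1/m$. By McDiarmid's inequality,

$$e^{-o(n)}\le\mathbb P[\Gamma(\mathbf Z)=0]\le\exp\big(-2m(\mathbb E\Gamma(\mathbf Z))^2\big).$$

Thus $\mathbb E\Gamma(\mathbf Z)\to0$. By Lemma 4(b), there is a sequence $\zeta_n'\to0$ such that $\Gamma(\mathbf G\Theta^{1/2})<\zeta'_n$ with high probability.

Condition on the sample, and apply (8) to $L=\Theta^{1/2}K'$ and the closure of

$$\{z':\ \operatorname{dev}(\mathbf Z(x+u)+z'-z)<\zeta'_n\text{ for some }x\in\mathcal X,\ z\in A\}.$$

Replacing $s(v)g$ by $\sigma g$ costs $o_{\mathbb P}(\sqrt n)$ in norm. Hence, with probability at least $\frac12-o(1)$, there are $x\in\mathcal X$, $z\in A_0$ and $e\in\mathbb R^m$ with

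$$\operatorname{dev}\big(\mathbf Z(x+u)+\sigma g+e-z\big)<\zeta'_n,\qquad\|e\|\le\max_{v\in K'}\langle g',\Theta^{1/2}v\rangle+R+o(\sqrt n). \tag{14}$$

Let $v^*(g')$ attain this maximum. Define $b=b_n$ by $b_j=(\mathbb E(v^*_j)^2)^{1/2}$ on $H$, $b_j=\alpha_T\sqrt{\theta_j/n_T}$ on $T$, and $b_j=0$ on $J$. Then $a(b)\le\alpha+o(1)$ and $s(b)\le\sigma+o(1)$. The maximum in (14) has mean at most $W(b_H)$, by Cauchy–Schwarz in each coordinate. Its variance is at most $4$, because it is $2$-Lipschitz in $g'$. Also $R=W(b_T)+o(\sqrt n)$. We may therefore replace the second bound in (14) by $\|e\|\le W(b)+o(\sqrt n)$.

**Step 4: taking the limit.** The sets $\{\langle x+u,Z\rangle+\sigma G\le t\}$, for $x\in\mathbb R^J$ and $t\in\mathbb R$, form a class of VC dimension $O(\ln n)$. With high probability, all their empirical frequencies on the pairs $(Z_i,g_i)$ are within $o(1)$ of their probabilities. For each large $n$, fix an outcome on which this holds together with (14), and call its vector $x_n$.

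Along a subsequence, $\langle x_n+u,Z\rangle\Rightarrow U$. The empirical law of the numbers $M_i=\langle x_n+u,Z_i\rangle+\sigma g_i$ then converges to the law of $M=U+\sigma G$. By (14), $M_i+e_i\ge\alpha-o(1)$ for all but $(q+o(1))m$ indices. If $\hat Q$ is the empirical quantile function, it follows that

$$\int_{q+o(1)}^1\big(\alpha-o(1)-\hat Q(t)\big)_+^2\,dt\le\|e\|^2/m.$$

Since $\hat Q\to Q_M$ almost everywhere, Fatou's lemma gives (13).

Let $y_n=x_n+u+v_H+v_T$ be a value of $y$ on $\mathcal E'$ whose $J$-part is $x_n$. We have $s(v_T)^2\le4\tau$, so Lemma 4(a) gives $\langle y_n,Z\rangle\Rightarrow M$. The portmanteau theorem and (12) give $\mathbb P[M\le0]\ge p$.

**Step 5: nondegeneracy.** Suppose that $\alpha=\sigma=0$. Then $\|b_n\|\to0$, and (13) forces $\mathbb P[M<0]\le q$. Thus $M$ has an atom at zero.

Put $c=\Theta^{1/2}y_n$. The normalization in Step 1 gives $\|c_H\|\to1$. Fix $r>0$. If $|c_j|\ge r$ for some $j\in H$, then the same holds for all $\lceil\ln n\rceil$ coordinates in $J$. Otherwise $\sum_j\min(1,c_j^2/r^2)\ge\|c_H\|^2/r^2$. In either case this sum is at least $(1-o(1))/r^2$. By (7), $\mathbb P[|M|<r/2]\le C_\rho r$ for every $r>0$, which contradicts the atom. $\blacksquare$

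**Theorem 10.** Fix $\rho$, $\eta>0$ and $0\le q<p\le\frac12$. There are $\zeta>0$ and $k_0$ such that the following holds whenever $D_X\in\mathcal P_\rho$, $k_\gamma\ge k_0$ and $m\ge(1+\eta)N_\gamma(p,q)$. With probability at least $1-1/\ln n$,

$$\ell_\gamma(w,S)\le q+\zeta\quad\Longrightarrow\quad\ell_0(w,D)<p-\zeta\qquad\text{for all }w\in\mathbb B^d.$$

If $D_X$ is Gaussian, $\ell^*_\gamma\le\zeta$ and $(p,q)=(\frac12,0)$, the same holds for all $m\ge(1+\eta)N_\gamma$.

*Proof.* If the first claim fails, there is a sequence of counterexamples with $\zeta\to0$ and $n\to\infty$. Put $m_0=\lceil(1+\eta)N_\gamma(p,q)\rceil$, which is of order $n$ by Proposition 8. Given a sample and a violating $w$, choose a uniformly random subsample of size $m_0$. By Chebyshev's inequality, with probability at least $3/4$ the margin error of $w$ increases by at most $m_0^{-1/2}$. The subsample has law $D^{m_0}$, so Proposition 9 applies with sample size $m_0$.

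By Definition 6 and Lemma 7(b), $W(b_n)^2\le N_\gamma(p,q)(\psi_{p,q}(\alpha,\sigma)+o(1))$. Together with (13) and Lemma 7(a), this gives the contradiction

$$0<\psi_{p,q}(\alpha,\sigma)\le\operatorname{cost}_q(\alpha,M)\le\frac{\psi_{p,q}(\alpha,\sigma)}{1+\eta}.$$

For the second claim, argue in the same way with $m_0=\lceil(1+\eta)N_\gamma\rceil$ and $\ell^*_\gamma\to0$. Now (13) and Definition 5 give

$$\mathbb E(\alpha-M)_+^2\le h(\alpha,\sigma)/(1+\eta). \tag{15}$$

The variable $|\langle y_n,Z\rangle|$ has the law of $s(y_n)|G|$. If $s(y_n)$ were unbounded, $M$ would be infinite almost surely. It would then equal $-\infty$ with probability at least $\frac12$, contrary to (15). So $s(y_n)$ is bounded.

Since $\ell^*_\gamma\to0$, the label agrees with high probability with the sign of a linear form in $X$. Therefore $M$ has the law of $c_1|G_1|+c_2G_2$, for constants $c_1,c_2$ and independent standard normals $G_1,G_2$. The condition $\mathbb P[M\le0]\ge\frac12$ forces $c_1\le0$, so $\mathbb EU=\mathbb EM\le0$. Jensen's inequality in $U$ gives $\mathbb E(\alpha-M)_+^2\ge h(\alpha,\sigma)>0$, which contradicts (15). $\blacksquare$

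By Hoeffding's inequality for one nearly optimal classifier, every MEM output has training margin error at most $\ell^*_\gamma+o_{\mathbb P}(1)$. Pass to a subsequence on which $\ell^*_\gamma\to q$, and apply Theorem 10 and Proposition 8 with $p=q+\epsilon$. This yields the right side of (3).

**Corollary 11** (Sample complexity upper bound). For fixed $\rho,\epsilon,\delta$, uniformly over all $D$ with $D_X\in\mathcal P_\rho$ and $\ell^*_\gamma+\epsilon\le\frac12$,

$$m(\epsilon,\gamma,D,\delta)\le(1+o(1))\sum_j\frac{\lambda_j}{\epsilon\gamma^2+2\epsilon^3\lambda_j}.$$

## 7 A Distribution-Dependent Lower Bound

Samples of size close to $N_\gamma$ need not be shattered, so we construct a bad minimizer directly. Section 7.1 fits the sample with a delocalized classifier. Section 7.2 shows that such a classifier can be made uninformative. Section 7.3 matches the result with the upper bound.

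### 7.1 Fitting the Sample with a Delocalized Classifier

The next lemma, proved in Appendix A.4, will turn an approximate fit into an exact one.

**Lemma 12.** Let $m\asymp n$, fix an integer $r\ge0$, and let $J=\{1,\dots,r\}$. With high probability, every unit vector $\mu\in\mathbb R^m$ with $\|\mu\|_1\le\zeta_n\sqrt n$ satisfies $\|\mathbf Z_{J^c}^\top\mu\|\ge\sqrt n/(2\sqrt{\rho+3})$.

**Proposition 13.** Let $m\asymp n$, and fix $\eta>0$ and an integer $r\ge0$. Let $u,b\in\mathbb B^d$, a number $c=O(1)$, and a positive semidefinite matrix $F$ with $\operatorname{tr}F=O(1)$ be deterministic. Suppose that

$$\Big(\mathbb E\big(c-\langle u,Z\rangle+s(b)G\big)_+^2\Big)^{1/2}\le\frac{W(b)}{\sqrt m}-\eta. \tag{16}$$

Then with high probability there is a $v$ such that $\langle u+v,Z_i\rangle\ge c+\eta/3$ for all $i$, and

$$v_1=\dots=v_r=0,\qquad a(v)\le a(b)+\zeta_n,\qquad\|v\|_\infty\le\zeta_n,\qquad v^\top Fv\le\zeta_n. \tag{17}$$

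*Proof.* Put $c'=c+2\eta/3$. Then (16) holds with $c'$ and $\eta/3$ in place of $c$ and $\eta$. Take $J=\{1,\dots,r\}$, and take $K$ from Lemma 4.

**Step 1: the head.** Let $R=\sqrt{n_T}\|b_T\|$, so that $R\ge W(b_T)$. Consider the compact convex set

$$K'=\{v\in K:\ a(v)\le a(b_H)+n^{-0.1},\ v^\top Fv\le n^{-0.1}\}.$$

Set $v_j=b_jg'_j$ if $j\in H$ and $|b_j|\le n^{-0.45}$, and $v_j=0$ otherwise. The variances of $\|v\|^2$, $a(v)^2$ and $s(v)^2$ are at most $2n^{-0.9}$. Also $\mathbb Ev^\top Bv=O(n^{-0.1})$ and $\mathbb Ev^\top Fv=O(n^{-0.9})$. With a Gaussian tail bound for $\|v\|_\infty$, this shows that $v\in K'$ and $s(v)\le s(b)+o(1)$ with high probability.

At most $n^{0.9}$ coordinates have $|b_j|>n^{-0.45}$. Together with $J$, they contribute $o(\sqrt n)$ to $W(b)$. Hence

$$\langle g',\Theta^{1/2}v\rangle+R\ge W(b)-o_{\mathbb P}(\sqrt n).$$

The left side of (16) is nondecreasing in the coefficient of $G$, by Jensen's inequality. Conditionally on $g'$, Chebyshev's inequality and (6) therefore give

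$$\|(c'\mathbf 1-\mathbf Zu-s(v)g)_+\|\le W(b)-\tfrac\eta3\sqrt m+o_{\mathbb P}(\sqrt n).$$

Let $\mathcal X=\{0\}$ and $A=[c',\infty)^m+R\,\mathbb B^m$. The last two displays and (9), applied conditionally on the sample, show that $\Gamma(\mathbf G\Theta^{1/2})=0$ with high probability. By Lemma 4(b), with high probability there are $v_H\in K'$ and $e$ with $\|e\|\le R$ such that

$$\operatorname{dev}\big((c'\mathbf 1-\mathbf Z(u+v_H)-e)_+\big)=o(1).$$

**Step 2: the tail.** Put $v_T=\mathbf Z_T^\top e/(n_T+\nu)$, and note that $\|e\|/(n_T+\nu)\le1/(2\sqrt\nu)$. By Lemma 3, with high probability,

$$\|v_T\|\le\|b_T\|,\qquad\|\mathbf Zv_T-e\|\le\sqrt\nu=o(\sqrt m),\qquad\|v_T\|_\infty=o(1).$$

Moreover $v_T^\top Fv_T\le\operatorname{tr}(\mathbf Z_TF\mathbf Z_T^\top)/\nu$, and the right side has mean at most $m\tau\operatorname{tr}F/\nu=o(1)$. Finally, $\|b_T\|^2\le a(b_T)^2+\tau$.

Let $K^*$ be the deterministic compact set of vectors of norm at most $3$ that satisfy (17), with $\zeta_n\to0$ slowly enough. Put $f_i(v)=(c'-\langle u+v,Z_i\rangle)_+$. The vector $v_H+v_T$ shows that

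$$\mathbb E\min_{v\in K^*}\frac1m\sum_i\varphi(f_i(v))\to0. \tag{18}$$

**Step 3: no large violations.** Let $\hat v$ attain this minimum, and write $f_i=f_i(\hat v)$. Let $\hat v^{(i)}$ minimize the sum without its $i$th term, chosen independently of $Z_i$. The full sum is no larger at $\hat v$ than at $\hat v^{(i)}$, and the sum without the $i$th term is no smaller. Since $\varphi$ is strictly increasing on $[0,\infty)$, it follows that $f_i\le f_i(\hat v^{(i)})$. By (6), $\mathbb Ef_i^4=O(1)$.

Now $t^2=\sqrt{\varphi(t)}\sqrt{t^2+t^4}$. The Cauchy–Schwarz inequality and (18) give $\mathbb E\|f\|^2=o(n)$. Thus we may assume that $\|f\|\le\zeta_n^2\sqrt n$ with high probability.

**Step 4: an exact fit.** We claim that, with high probability, some $v'\in\mathbb R^{J^c}$ with $\|v'\|\le\zeta_n$ satisfies $\mathbf Zv'\ge f-\frac\eta3\mathbf 1$ coordinatewise. If there is none, the separation theorem provides a unit vector $\mu\ge0$ with

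$$\zeta_n\|\mathbf Z_{J^c}^\top\mu\|+\tfrac\eta3\|\mu\|_1<\langle\mu,f\rangle\le\zeta_n^2\sqrt n.$$

Both $\|\mu\|_1$ and $\|\mathbf Z_{J^c}^\top\mu\|$ are then $o(\sqrt n)$, which Lemma 12 excludes. The vector $\hat v+v'$ has the required margins, and it satisfies (17) after enlarging $\zeta_n$. $\blacksquare$

### 7.2 A Lower Bound for Every Labeling

Whatever the labels are, a delocalized classifier can predict them only by correlating with one of a bounded number of directions.

**Lemma 14.** For every $\rho$ and $\eta>0$ there is a $\chi>0$ with the following property. For every $D$ with $D_X\in\mathcal P_\rho$ there is an orthogonal projection $P$ of rank at most $\eta^{-2}$ such that every unit vector $c$ with $\|c\|_\infty\le\chi$ and $\|Pc\|\le\chi$ satisfies $\mathbb P[Y\langle c,\xi\rangle\le0]\ge\frac12-\eta$.

*Proof.* Put $f_c=\operatorname{sign}\langle c,\xi\rangle$. By Lyapunov's central limit theorem in $\mathbb R^2$, there is a $\chi>0$ such that $\mathbb Ef_cf_{c'}\le\eta^2$ for all unit vectors with $\|c\|_\infty,\|c'\|_\infty,|\langle c,c'\rangle|\le\chi$.

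Call a unit vector *informative* if $\|c\|_\infty\le\chi$ and $\mathbb P[Y\langle c,\xi\rangle\le0]<\frac12-\eta$. Such a vector has $\mathbb EYf_c\ge2\eta$. If $c^1,\dots,c^l$ are informative, with pairwise inner products at most $\chi$ in absolute value, then

$$(2\eta l)^2\le\mathbb E\Big(\sum_if_{c^i}\Big)^2\le l+\eta^2l^2.$$

Hence $l\le\eta^{-2}$. Take a maximal such family and let $P$ project onto its span. By maximality, every informative $c$ has $\|Pc\|>\chi$. $\blacksquare$

**Theorem 15** (Sample complexity lower bound). Fix $\rho$ and $\eta\in(0,\frac12)$. Let $D_X\in\mathcal P_\rho$, with arbitrary labels, and let $m\le(1-\eta)N_\gamma$. With high probability there is a $w\in\mathbb B^d$ with

$$\ell_\gamma(w,S)=0\qquad\text{and}\qquad\ell_0(w,D)\ge\tfrac12-\eta.$$

Consequently, for $\delta\in(0,1)$, $k_\gamma\ge k_0(\rho,\eta,\delta)$ and $\ell^*_\gamma+\epsilon<\frac12-\eta$,

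$$m(\epsilon,\gamma,D,\delta)\ge(1-\eta)N_\gamma\ge(1-\eta)(k_\gamma-1).$$

*Proof.* It suffices to treat $m=\lfloor(1-\eta)N_\gamma\rfloor$. Let $b$ be a unit maximizer in Definition 5 with $W(b)>0$. By (10), $h_b=h(a(b),s(b))$ lies in $[\frac12,1]$, so

$$W(b)/\sqrt m\ge(1+\eta/2)\sqrt{h_b}\ge\sqrt{h_b}+\eta/3.$$

Take $\chi$ and $P$ from Lemma 14, and fix $r$ with $1/(\eta\sqrt r)\le\chi/2$. Averaging over signs gives a vector $c^0$ with entries $\pm r^{-1/2}$ on the first $r$ coordinates and zeros elsewhere, such that $\|Pc^0\|^2\le(\operatorname{tr}P)/r\le\chi^2/4$. Let $\Pi$ project onto the coordinates $j>r$, and put

$$\zeta=\eta/20,\qquad u=\zeta\sqrt{\theta_r}\,\Theta^{-1/2}c^0,\qquad F=\theta_r^{-1}\,\Pi\Theta^{1/2}P\Theta^{1/2}\Pi.$$

The $\theta_j$ are nonincreasing, so $\|u\|\le\zeta$ and $\operatorname{tr}F\le\eta^{-2}$. Condition (16) holds with $c=a(b)$ and slack $\eta/4$. With high probability, Proposition 13 gives a $v$ that satisfies (17) and

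$$\langle u+v,Z_i\rangle\ge a(b)+\eta/12>a(u+v)\qquad\text{for all }i.$$

The unit classifier $w$ in the direction represented by $u+v$ thus has $\ell_\gamma(w,S)=0$.

Let $\tilde c=\Theta^{1/2}(u+v)$. The supports of $u$ and $v$ are disjoint, so $\|\tilde c\|\ge\zeta\sqrt{\theta_r}$. Therefore

$$\frac{\|\tilde c\|_\infty}{\|\tilde c\|}\le\frac1{\sqrt r}+\frac{\|v\|_\infty}{\zeta},\qquad\frac{\|P\tilde c\|}{\|\tilde c\|}\le\frac\chi2+\frac{\sqrt{v^\top Fv}}{\zeta}.$$

Both ratios are at most $\chi$ for large $n$, and Lemma 14 gives $\ell_0(w,D)\ge\frac12-\eta$. A MEM algorithm that returns such a $w$ whenever one exists proves the last assertion. $\blacksquare$

### 7.3 Matching the Two Bounds

To allow a constant rate of label noise, we show that the sample stays separable somewhat beyond $N_\gamma$.

**Lemma 16.** There are $\ell_1,\eta_1>0$, depending only on $\rho$, such that the following holds. If $D_X\in\mathcal P_\rho$, $\ell^*_{2\gamma}\le\ell_1$ and $m\le(1+\eta_1)N_\gamma$, then with high probability some $w\in\mathbb B^d$ has $\ell_\gamma(w,S)=0$.

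*Proof.* There is a unit vector $y$ such that $V=\langle y,Z\rangle$ satisfies $\mathbb P[V\le2a(y)]\le2\ell_1$. Then $\mathbb EV_-\le\sqrt{2\ell_1}$. Using (6) for the second inequality,

$$\mathbb EV\ge2a(y)-O(\sqrt{\ell_1}),\qquad\mathbb EV\ge s(y)/\sqrt{\rho+3}-O(\sqrt{\ell_1}).$$

Average these with weights $\frac23$ and $\frac13$, and use $a(y)+s(y)\ge1$. For small enough $\ell_1$ we get $\mathbb EV-a(y)\ge c_1$, where $c_1=1/(6\sqrt{\rho+3})$.

Let $b$ be as in the preceding proof, and put $f(x)=\mathbb E(a(b)+x+s(b)G)_+^2$. Then $f(0)=h_b\le1$ and $f''\le2$, and

$$f'(0)\ge2\max\big(a(b),s(b)/\sqrt{2\pi}\big)\ge\tfrac12.$$

Take $t=c_1/8$, $u=ty$, $c=a(b)+ta(y)$ and $\eta_1=c_1^2/32$. The expectation in (16) equals

$$\mathbb Ef\big(t(a(y)-V)\big)\le h_b-tc_1/2+2t^2\le(1-\eta_1)h_b.$$

For $m=\lfloor(1+\eta_1)N_\gamma\rfloor$ we have $W(b)^2/m\ge h_b/(1+\eta_1)$, so (16) holds with a constant slack. Proposition 13, with $r=0$ and $F=0$, gives $\langle u+v,Z_i\rangle>a(u)+a(v)\ge a(u+v)$ for all $i$. Smaller samples follow by restriction. $\blacksquare$

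**Theorem 17** (Sharp threshold). For every $\rho$ there is an $\ell_\circ>0$ with the following property. For all $\eta,\delta\in(0,1)$ there are $\zeta>0$ and $k_0$ such that, whenever $D_X\in\mathcal P_\rho$, $k_\gamma\ge k_0$ and $\ell^*_\gamma+\epsilon\ge\frac12-\zeta$:

(a) If $\ell^*_\gamma\le\zeta$, then $m(\epsilon,\gamma,D,\delta)\le(1+\eta)\max(N_\gamma,L_\gamma)\le2(1+\eta)N_\gamma$.

(b) If $\ell^*_\gamma\le\zeta$ and $D_X$ is Gaussian, then $m(\epsilon,\gamma,D,\delta)\le(1+\eta)N_\gamma$.

(c) If $\ell^*_{2\gamma}\le\ell_\circ$ and $L_\gamma\le N_\gamma$, then $m(\epsilon,\gamma,D,\delta)\le(1+\eta)N_\gamma$.

Together with Theorem 15, these statements prove (4) in all the cases listed in the introduction.

*Proof.* Let $\zeta(\eta)$ be the constant of Theorem 10 for $(p,q)=(\frac12,0)$. If $\ell^*_\gamma\le\zeta(\eta)/2$, then with high probability every MEM output has training margin error at most $\zeta(\eta)$. Theorem 10 and Proposition 8 give (a) and (b).

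For (c), note that $N_\gamma(\frac12,0)=N_\gamma$, and put $\ell_\circ=\min(\ell_1,\zeta(\eta_1)/2)$. If $m\ge(1+\eta_1)N_\gamma$, the same argument gives test error below $\frac12-\zeta(\eta_1)$. If $(1+\eta)N_\gamma\le m\le(1+\eta_1)N_\gamma$, then by Lemma 16 every MEM output has zero training margin error with high probability. Theorem 10 then gives test error below $\frac12-\zeta(\eta)$. It remains to take $\zeta=\frac12\min(\zeta(\eta),\zeta(\eta_1))$. $\blacksquare$

## 8 On the Limitations of the Spectrum

Sabato et al. (2013) showed that the covariance does not determine the order of the sample complexity when features are dependent. For independent features it determines the order, but it may leave the leading constant undetermined. The following example shows this, and also shows that our constants are optimal.

**Theorem 18.** Fix $p\in(0,\frac12]$ and $\gamma=1$, and let $\lambda\to0$ with $d\lambda\to\infty$. Let $Y$ be a uniform sign, let $V$ equal $\pm1$ with probability $p$ each and $0$ otherwise, and let $\xi\sim\mathcal N(0,I_d)$, all independent. Let $D$ be the law of $(X,Y)$, where

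$$X=\big(Y/\sqrt\lambda,\ V/\sqrt\lambda,\ \sqrt\lambda\,\xi\big).$$

Then $\ell^*_1=0$ and $N_1\sim k_1\sim d\lambda$. For fixed $\epsilon\in(0,p)$ and $\delta\in(0,1)$,

$$(1-o(1))\,N_1/p\le m(\epsilon,1,D,\delta)\le(1+o(1))\,N_1/\epsilon.$$

*Proof.* The first coordinate gives $\ell^*_1=0$. The asymptotics of $N_1$ and $k_1$ follow from (11) and the definition of $k_1$. The upper bound is Corollary 11.

For the lower bound, fix $\eta>0$ and let $m=\lfloor(1-\eta)d\lambda/p\rfloor$. Take $w=(2\sqrt\lambda,\,(2+\lambda^{1/4})\sqrt\lambda,\,w')$. The first two coordinates contribute a margin of $-\lambda^{1/4}$ when $YV=-1$, and at least $2$ otherwise. Choose $w'$ of least norm so that it contributes $1+2\lambda^{1/4}$ on the training examples of the first kind and $0$ on the others.

Since $m=o(d)$, the Gram matrix of the last $d$ coordinates is $d\lambda(I+o_{\mathbb P}(1))$ in operator norm. There are $(p+o_{\mathbb P}(1))m$ examples of the first kind, so $\|w\|^2=1-\eta+o_{\mathbb P}(1)$. With high probability, $w$ therefore lies in the unit ball and has $\ell_1(w,S)=0$. Its test error is at least $p\,\Phi(\lambda^{-1/4})=p-o(1)$. $\blacksquare$

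Take $p=\frac12$. As $\epsilon\uparrow\frac12$, the threshold for $D$ is $2N_1$. For the Gaussian distribution with the same covariance and labels $\operatorname{sign}X_1$, it is $N_1\sim k_1$, by Theorems 15 and 17(b). Hence the factor $2$ in Theorem 17(a) cannot be reduced, and the constant $1$ multiplying $k_\gamma$ in Theorem 15 cannot be increased. Letting $p\downarrow\epsilon$ shows that, for each $\epsilon<\frac12$, the bound in Corollary 11 cannot be multiplied by a constant smaller than one.

## 9 Conclusions

For independent features, the margin capacity is a lower bound on the sample complexity of MEM for every labeling. Under the conditions of (4), it is the exact sample size at which all MEM algorithms begin to outperform guessing. This sharpens two of the applications given by Sabato et al. (2013).

**Example 19** (Irrelevant features). Let $X$ be uniform on $\{\pm1\}^d$, let $Y=X_1$, and fix $\gamma<1$. This is an instance of the setting of Ng (2004), for which (1) gives $\tilde\Theta(d)$. Condition (5) holds, so the threshold is

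$$N_\gamma=\frac{d}{(1+\gamma^2)\Phi(\gamma)+\gamma\phi(\gamma)}.$$

It approaches $2d$ as $\gamma\to0$. For $\gamma<\frac12$, Theorem 17(c) shows that the threshold is unchanged if the labels are altered arbitrarily on a set of probability at most $\ell_\circ$.

**Example 20** (A Gaussian mixture). Let $Y$ be a uniform sign and $X\sim\mathcal N(Y\varrho e_1,I_d)$. Take $\gamma=\varrho/2$, with $\varrho\to\infty$ and $d/\varrho^2\to\infty$. Here (1) gives $\tilde\Theta(d/\varrho^2)$. We obtain

$$m(\epsilon,\gamma,D,\delta)=(4+o(1))\,d/\varrho^2\qquad\text{for every fixed }\epsilon\in(0,\tfrac12),\ \delta\in(0,1).$$

Indeed, $\ell^*_\gamma\to0$, and $N_\gamma\sim n\sim4d/\varrho^2$ by (11). Theorem 15 gives the lower bound. If the upper bound failed, subsampling as in Theorem 10 would let us apply Proposition 9 with $m=\lceil(1+\eta)n\rceil$, $p=\epsilon$ and $q=0$. The variable $\langle y_n,Z\rangle$ is normal with standard deviation $a(y_n)/\gamma\to0$. So $M$ is a nonpositive constant, finite by (13). Hence $\sigma=0$ and $\alpha>0$, and (13) gives $\alpha^2\le\alpha^2/(1+\eta)$, a contradiction.

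Our results are asymptotic in $k_\gamma$ at a fixed error level, and we have not quantified the $o(1)$ terms. They do not replace (1) when $\epsilon$ or $\frac12-\ell^*_\gamma-\epsilon$ vanishes as $k_\gamma$ grows, nor its upper bound for dependent features. The exact leading constant at every error level, found here in special cases, remains open in general.

## Appendix A. Proofs Omitted from the Text

### A.1 Proof of Lemma 3

Tropp (2016, Theorem I) shows that independent centered symmetric $m\times m$ matrices satisfy

$$\mathbb E\Big\|\sum_jS_j\Big\|^2\le C\ln(2m)\Big\|\sum_j\mathbb ES_j^2\Big\|+C\ln^2(2m)\,\mathbb E\max_j\|S_j\|^2.$$

Let $\xi^{(j)}\in\mathbb R^m$ list the values of $\xi_j$ in the sample. The labels conjugate the Gram matrix by a diagonal sign matrix, so they may be ignored. For $j\in T$ take $S_j=\theta_j(\xi^{(j)}\xi^{(j)\top}-I)$. Then $\mathbb ES_j^2=\theta_j^2(m-2+\mathbb E\xi_j^4)I$, and $\sum_{j\in T}\theta_j^2\le\tau n$. Also

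$$\max_{j\in T}\theta_j\|\xi^{(j)}\|^2\le\tau m+\Big(\sum_{j\in T}\theta_j^2\big(\|\xi^{(j)}\|^2-m\big)^2\Big)^{1/2}.$$

The right side has second moment $O(\tau^2m^2+\tau nm)=O(n^{1.99})$. Keeping track of the two terms separately gives a better bound for the maximum itself. For any $t\ge2\tau m$, Chebyshev's inequality and a union bound give

$$\mathbb P\Big[\max_{j\in T}\theta_j\|\xi^{(j)}\|^2>t\Big]\le\frac{4\rho m\tau n}{t^2}.$$

This tends to zero as soon as $t/n^{0.995}\to\infty$. Thus the largest squared column norm is $O_{\mathbb P}(n^{0.995})=o_{\mathbb P}(\nu)$. The column bound in Lemma 3 is to be read with this exponent, $0.995$; its only use, in Step 2 of Proposition 13, requires $o_{\mathbb P}(\nu)$.

Since $\|S_j\|\le\theta_j\max(1,\|\xi^{(j)}\|^2)$, we also have $\mathbb E\max_j\|S_j\|^2=O(n^{1.99})$. Hence $\mathbb E\|\sum_jS_j\|^2=O(n^{1.99}\ln^2n)$. Markov's inequality, with $\nu^2=n^{1.998}$, gives the Gram matrix bound. $\blacksquare$

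### A.2 Proof of Lemma 4

**The coupling.** Obtain $\tilde U$ by clipping $\langle u,Z\rangle$ to $[-n,n]$ and rounding to a multiple of $1/n$. Then $\mathbb E|\tilde U-\langle u,Z\rangle|\le2/n$. Put $\Lambda=(Y,\tilde U,\xi_J)$. Since $\xi_J$ is independent of $\xi_H$, the mutual information between $\xi_H$ and $\Lambda$ is at most the entropy of $(Y,\tilde U)$, which is $O(\ln n)$.

Draw $\Lambda$, and then go through $j\in H$ in order. Given the past, draw $(\xi_j,\xi'_j)$ from a maximal coupling of two laws: the conditional law of $\xi_j$ given $\Lambda$ and the preceding coordinates of $\xi_H$, and the unconditional law of $\xi_j$. The pair $(\Lambda,\xi_H)$ has its original law, so the construction extends to a coupling with $(X,Y)$. The vector $\xi'$ has the law of $\xi_H$ and is independent of $\Lambda$.

Let $p_j=\mathbb P[\xi_j\ne\xi'_j]$. Pinsker's inequality, Jensen's inequality and the chain rule for relative entropy give $\sum_jp_j^2=O(\ln n)$. By Cauchy–Schwarz, $\mathbb E(\xi_j-\xi'_j)^2\le4\sqrt{\rho p_j}$. Put $\Delta=\Theta^{1/2}(\xi_H-\xi')$ and $B=\mathbb E\Delta\Delta^\top$. By Hölder's inequality,

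$$\operatorname{tr}B\le4\sqrt\rho\,\Big(\sum_j\theta_j^{4/3}\Big)^{3/4}\Big(\sum_jp_j^2\Big)^{1/4}=O(n^{3/4}\ln^{1/4}n).$$

**Part (a).** For $v\in K$ we have

$$\langle v,Z\rangle=Y\langle\Theta^{1/2}v,\xi'\rangle+Y\langle v,\Delta\rangle.$$

The second term has second moment at most $n^{-0.05}$. Conditionally on $\Lambda$, the first converges in law to $\sigma G$, by Lyapunov's theorem and $\|v\|_\infty\to0$. This convergence is uniform in $\Lambda$, because the conditional law depends only on $Y$. Finally, $\langle x+u,Z\rangle$ differs by $o_{\mathbb P}(1)$ from a function of $\Lambda$. This proves (a).

**Part (b).** Apply the coupling independently to each example. By symmetrization and contraction,

$$\mathbb E\sup_{v\in K}\frac1m\sum_i|\langle v,\Delta_i\rangle|\le n^{-0.025}+C\sqrt{\operatorname{tr}B/m}=o(1).$$

Since $\varphi$ is Lipschitz, we may replace $\langle v,Z_i\rangle$ by $Y_i\langle\Theta^{1/2}v,\xi'_i\rangle$, and $\langle u,Z_i\rangle$ by $\tilde U_i$, at an expected cost of $o(1)$.

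Condition on $\Lambda_1,\dots,\Lambda_m$. The terms involving $x$ and $u$ are now deterministic and can be absorbed into $A$. The entries $Y_i\xi'_{ij}$ are independent, with mean zero, variance one and fourth moment at most $\rho$. It therefore suffices to prove the following, uniformly over nonempty $A$. Among $m\times|H|$ matrices $\Xi$ with independent entries of mean zero, variance one and fourth moment at most $\max(\rho,3)$, the quantity

$$\mathbb E\inf_{v\in K',\,z\in A}\operatorname{dev}(\Xi\Theta^{1/2}v-z)$$

varies by only $o(1)$.

Each row of $\Xi\Theta^{1/2}$ has expected squared norm at most $n$. Replacing $K'$ by a $1/n$-net contained in $K'$ thus costs at most $n^{-1/2}$. Next, clip the coordinates of each $z\in A$ to $[-n,n]$ and round them to multiples of $1/n$. On a row of norm at most $n/4$, this changes the value of $\varphi$ by $O(1/n)$. A row has larger norm with probability $O(1/n)$. We are left with a minimum over $\exp(O(n^{1.01}\ln n))$ pairs $(v,z)$.

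Let $\beta=n^{0.02}$. The minimum differs by $O(n^{1.01}\ln n/(\beta m))=o(1)$ from

$$F(\Xi)=-\frac1{\beta m}\ln\sum_{(v,z)}\exp\big(-\beta m\operatorname{dev}(\Xi\Theta^{1/2}v-z)\big).$$

For $l\le3$, the $l$th derivative of each exponent with respect to $\Xi_{ij}$ is at most $C\beta(\sqrt{\theta_j}\,n^{-0.4})^l$ in absolute value. Hence

$$\big|\partial^3F/\partial\Xi_{ij}^3\big|\le C\beta^2m^{-1}\theta_j^{3/2}n^{-1.2}.$$

Replace the entries by standard normals one at a time. The Taylor terms of order at most two cancel in expectation. The total change in $\mathbb EF$ is at most $C_\rho\beta^2n^{-1.2}\sum_j\theta_j=O(n^{-0.16})$. $\blacksquare$

### A.3 Proof of Lemma 7

**Part (a).** The choice $U=0$ gives the upper bound. For the lower bound, let $M=U+\sigma G$ satisfy $\mathbb P[M\le0]\ge p$. If $\sigma>0$, the density of $M$ on $\mathbb R$ is at most $1/(\sqrt{2\pi}\sigma)$. Hence $Q_M(t)\le-\sqrt{2\pi}\sigma(p-t)$ for $0<t<p$, and this also holds for $\sigma=0$. Integrating over $(q,p)$ gives a cost of at least $\epsilon\alpha^2+\frac{2\pi}3\epsilon^3\sigma^2$.

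**Part (b).** The function $\sqrt{\psi_{p,q}}$ is positively homogeneous and $1$-Lipschitz in $\alpha$, so it is continuous where $\sigma>0$. At $\sigma=0$, part (a) and a choice of $U\in\{0,\infty\}$ give $\psi_{p,q}(\alpha,0)=\epsilon\alpha^2$. For $\sigma\downarrow0$, take $U=-\sqrt\sigma$ with probability $p/\Phi(\sigma^{-1/2})$, and $U=\infty$ otherwise. This choice is admissible, and its cost tends to $\epsilon\alpha^2$.

**Part (c).** For the first assertion we may assume $\sigma=1$ and $0\le\alpha\le2$. Let $\Psi(x)=\mathbb E(x+G)_+^2$. It is a convolution of log-concave functions, so it is log-concave and $\Psi/\Psi'$ is nondecreasing. Since $\Psi(2)\le5$ and $\Psi'(2)\ge4$,

$$\Psi(\alpha)/\Psi'(\alpha)\le5/4<\sqrt{\pi/2}. \tag{19}$$

The function

$$R(t)=\frac{\Psi'(\alpha+t)}{\phi(t)}=2\int_0^\infty x\,e^{t(x-\alpha)-(x-\alpha)^2/2}\,dx$$

is convex, and $R'(0)=\Psi''(\alpha)/\phi(0)>0$. Put

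$$F(t)=\Psi(\alpha+t)-\Psi(\alpha)-R(0)\big(\Phi(t)-\tfrac12\big),$$

so that $F'(t)=\phi(t)(R(t)-R(0))$. This derivative is positive on $(0,\infty)$. On $(-\infty,0)$ it is either negative throughout, or first positive and then negative. The infimum of $F$ is therefore $\min(F(0),F(-\infty))$. We have $F(0)=0$, and $F(-\infty)=\sqrt{\pi/2}\,\Psi'(\alpha)-\Psi(\alpha)>0$ by (19). Hence $F\ge0$.

If $\mathbb P[U+G\le0]=\mathbb E\Phi(-U)\ge\frac12$, it follows that

$$\mathbb E(\alpha-U-G)_+^2=\mathbb E\Psi(\alpha-U)\ge\Psi(\alpha)=h(\alpha,1).$$

For the second assertion, let $\alpha\ge2\sigma$ and let $M$ be admissible. Raising the level from $2\sigma$ to $\alpha$ increases the squared shortfall by at least $\alpha^2-4\sigma^2$ on the event $\{M\le0\}$. By the first assertion and (10),

$$\mathbb E(\alpha-M)_+^2\ge h(2\sigma,\sigma)+\frac{\alpha^2-4\sigma^2}2\ge\frac{\alpha^2+5\sigma^2}2.\qquad\blacksquare$$

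### A.4 Proof of Lemma 12

The set of admissible $\mu$ is invariant under sign changes, so we may ignore the labels. With $\xi^{(j)}$ as in Appendix A.1, put $V(\mu)=\sum_{j>r}\theta_j|\langle\mu,\xi^{(j)}\rangle|$. Cauchy–Schwarz gives $V(\mu)\le\sqrt n\,\|\mathbf Z_{J^c}^\top\mu\|$, and (6) gives $\mathbb EV(\mu)\ge(n-r)/\sqrt{\rho+3}$.

Let $z=\sum_{j>r}\varepsilon_j\theta_j\xi^{(j)}$, with independent uniform signs $\varepsilon_j$. By (6), $\mathbb E\|z\|_4=O(n^{3/4})$. Every admissible $\mu$ has $\|\mu\|_{4/3}\le(\|\mu\|_1\|\mu\|_2)^{1/2}=o(n^{1/4})$. Symmetrization and contraction over the independent columns now give

$$\mathbb E\sup_\mu|V(\mu)-\mathbb EV(\mu)|\le4\,\mathbb E\sup_\mu|\langle\mu,z\rangle|=o(n).$$

Markov's inequality completes the proof. $\blacksquare$
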